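\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\tJ}{\theta_{\mathrm{J}}}
\newcommand{\tf}{\theta^{\mathrm{fix}}}
\DeclareMathOperator{\sgn}{sgn}

\title{Distributed Sequential Testing of Ergodic Sources at Zero Rate: When the Order of Limits Matters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the sequential testing model of Salehkalaibar and Tan, a sensor sends a short message after every $k$ samples, and a decision center with side information stops it after $n$ messages on average. The exponent is defined by letting $n\to\infty$ before $k\to\infty$. We ask when this order matters, and when the stream of messages is worth more than a single one. Our null hypothesis is any stationary ergodic law on a finite alphabet, and our alternative is a finite-order Markov chain with positive transitions. We determine the optimal type-II exponent as an infimum of divergence rates, constrained by the factors that appear in Austin's weak Pinsker theorem. For vanishing type-I error, a fixed number of bits attains this exponent for every side information and every such alternative if and only if the sensor's source is isomorphic to an irreducible finite Markov chain. For messages of fixed size, and sources isomorphic to the product of an i.i.d.\ process and a zero-entropy system, the two limits always commute if and only if that system has discrete spectrum. Finally, for each $a>0$ we give an example with one-bit messages whose exponent jumps between two explicit values as $n$ crosses the scale $k^a$.
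\end{abstract}

\section{Introduction}

In distributed hypothesis testing \cite{AC}, a sensor observes a source $X$ and a decision center observes a source $Y$. From a compressed description of $X$, the center must decide whether the pair has law $P$ or law $Q$. The probability of wrongly rejecting $P$ (type-I error) is held below $\epsilon$, and the probability of wrongly accepting it (type-II error) should decay with the largest possible exponent.

For i.i.d.\ sources and a zero-rate link, a single bit is enough. In Han's scheme \cite{Han}, the sensor only reports whether its sequence is typical. This gives the exponent
\begin{equation}\label{eq:SP}
\min_{\tilde P_{XY}:\ \tilde P_X=P_X,\ \tilde P_Y=P_Y} D(\tilde P_{XY}\|Q_{XY}).
\end{equation}
Shalaby and Papamarcou \cite{SP92} proved that no zero-rate scheme does better when $Q_{XY}>0$. Interaction does not help either \cite{Katz}, and finer asymptotics are studied in \cite{Wat}. Less is known for sources with memory. The closest work is \cite{SP94}, which treats Markov sources and message sets of fixed size. Under mild assumptions, the exponent there is an infimum of divergence rates and again does not depend on that size. For general sources, achievable exponents are given in \cite{ADM}.

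Salehkalaibar and Tan \cite{ST} introduced a sequential model with two parameters: the number $k$ of samples per message and the expected number $n$ of messages. They let $n\to\infty$ first and stress this order in their Remark~1. For the i.i.d.\ sources they consider, however, the two orders give the same exponent, as we shall see.

This paper asks for which sources the separation of $n$ and $k$ has an effect. We let $P$ be any stationary ergodic law and keep a positive Markov alternative. Theorem~\ref{thm:main} gives the optimal exponent in the order of \cite{ST}. Theorem~\ref{thm:bits} identifies the sources for which a message of fixed size always suffices. Up to isomorphism, they are exactly the irreducible Markov chains. Theorem~\ref{thm:order} gives a sufficient condition and a necessary condition for the limits to commute, and these coincide for products of an i.i.d.\ process and a zero-entropy system. Theorem~\ref{thm:gauss} locates the transition between the two orders for a family of clipped Gaussian sources.

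The converses in \cite{SP92,ST} rest on the blowing-up lemma \cite{Marton}. Marton and Shields \cite{MS} showed that even an approximate blowing-up property holds only for stationary codings of i.i.d.\ processes. We use instead Austin's theorem \cite{Austin} that every ergodic source is the product of an i.i.d.\ process and a factor of arbitrarily small entropy. The sensor can afford to send this factor, and conditioning on it restores the concentration that the converse needs.

\section{System Model}

Let $\mathcal X,\mathcal Y$ be finite alphabets, and write $U_i=(X_i,Y_i)\in\mathcal U$ for $i\in\mathbb Z$. Under $\mathcal H=0$, the process $U$ has a stationary ergodic law $P$. Under $\mathcal H=1$, it has a \emph{positive Markov} law $Q$. This means a stationary Markov chain of some finite order $r\ge0$ whose transition probabilities $q(u_0|u_{-r}^{-1})$ are all positive. Logarithms are natural.

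In round $t$ the sensor sends $M_t=f_t(X^{tk})\in\{1,\dots,W\}$, where $W\geq2$. From $M^t$, $Y^{tk}$ and a private random seed, the center either declares a hypothesis or requests another round. Let $T$ be the round in which it declares. Let $\alpha$ be the probability of declaring $1$ under $P$, and $\beta$ that of declaring $0$ under $Q$.

\begin{definition}
Fix $\epsilon\in(0,1)$. A test is \emph{admissible} if $\alpha\le\epsilon$ and $\max\{\E_P[T],\E_Q[T]\}\le n$. Taking the supremum over admissible tests, set
\[
\Ex(n,k,W)=\sup\frac1{nk}\log\frac1\beta .
\]
A \emph{fixed-length test with $K$ messages} decides from $Y^N$ and a $K$-valued function of $X^N$. We write $\tf_K$ for the supremum of $\liminf_N\frac1N\log\frac1\beta$ over sequences of such tests with $\alpha\to0$.
\end{definition}

\begin{remark}
We use the same bound $W$ in every round. If the zero-rate condition were imposed for each $t$ separately, then for fixed $k$ all late rounds could carry uncompressed data.
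\end{remark}

We need some terms from ergodic theory; see \cite{Glasner}. They always refer to the null law. Let $\sigma$ be the shift and $h$ the entropy rate. A \emph{factor} of $X$ is a finite-valued process $Z_i=\zeta(\sigma^iX)$ with $\zeta$ measurable. Any such $\zeta$ can be approximated in probability by functions of finitely many coordinates. Two processes are \emph{isomorphic} if they are related by an invertible stationary coding, and a process isomorphic to an i.i.d.\ one is \emph{Bernoulli}. The \emph{Pinsker factor} $\Pi$ is the largest factor of zero entropy. A system has \emph{discrete spectrum} if the orbit of every indicator function is totally bounded in $L^2$; in the ergodic case these are the rotations of compact abelian groups. A \emph{$p$-cycle} is the rotation $j\mapsto j+1$ of $\mathbb Z_p$.

\begin{definition}
A factor $Z$ \emph{splits} if there is an i.i.d.\ factor $B$, possibly constant, such that $B$ is independent of $Z$ and $X$ is a factor of $(Z,B)$.
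\end{definition}

Let $\rho$ be the normalized Hamming distance. For two laws on words of equal length, let $\bar\rho$ be the minimum of $\E[\rho]$ over their couplings. We use the following published results.
\begin{itemize}
\item[(E1)] Ornstein \cite{Orn}: Bernoulli processes of equal entropy are isomorphic, and factors of Bernoulli processes are Bernoulli.
\item[(E2)] Austin \cite{Austin}, answering a question of Thouvenot: every ergodic $X$ has splitting factors of arbitrarily small entropy. Finite alphabets for $Z$ and $B$ are provided by Krieger's generator theorem \cite{Krieger} and by (E1).
\item[(E3)] Shields \cite{Shields}: let $\mu$ be an ergodic law with marginals $\mu^N$. If $\sup_j\bar\rho\big(\mu^{j\ell},(\mu^\ell)^{\otimes j}\big)\to0$ as $\ell\to\infty$, then $\mu$ is a factor of an i.i.d.\ process, and hence Bernoulli.
\end{itemize}

\section{Main Results}

The divergence rate of a stationary law $\lambda$ from $Q$ is
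\[
d(\lambda)=-h_\lambda(U)-\E_\lambda\big[\log q(U_0|U_{-r}^{-1})\big].
\]
For a factor $Z$ of $X$, let $\mathcal J(Z)$ be the set of stationary laws $\lambda$ of $(X,Y,Z)$ whose process marginals satisfy $\lambda_{XZ}=P_{XZ}$ and $\lambda_{YZ}=P_{YZ}$. Define
\begin{equation}\label{eq:Theta}
\theta(Z)=\min_{\lambda\in\mathcal J(Z)}d(\lambda),\qquad
\Theta=\inf_{Z\text{ splits}}\theta(Z).
\end{equation}
For constant $Z$ we write $\tJ=\theta(Z)$. It is the minimum of $d$ over all joinings (stationary couplings) of $P_X$ and $P_Y$, and it equals \eqref{eq:SP} when $P$ and $Q$ are i.i.d.

\begin{theorem}\label{thm:main}
Let $P$ be stationary ergodic and $Q$ positive Markov. If $W_k\ge2$ and $\frac1k\log W_k\to0$, then
\[
\lim_{k\to\infty}\liminf_{n\to\infty}\Ex(n,k,W_k)
=\lim_{k\to\infty}\limsup_{n\to\infty}\Ex(n,k,W_k)=\frac{\Theta}{1-\epsilon}.
\]
Moreover, $\Theta\ge\theta(Z)$ for every factor with $h(Z)=0$. In particular, $\Theta=\theta(\Pi)$ if the Pinsker factor splits.
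\end{theorem}

\begin{remark}
For i.i.d.\ hypotheses, $\Theta$ equals \eqref{eq:SP}, which is the value stated in \cite[Thm.~1]{ST} for all $\epsilon$. That statement needs the factor $1/(1-\epsilon)$, because the center may give up in the first round with probability almost $\epsilon$. This device is known from variable-length coding \cite{PPV,SW}. It does not depend on the private seed. If \eqref{eq:SP} is positive and $P_Y$ is nondegenerate, the center can instead continue only when $X^k$ is typical and $Y^k$ lies in a set of typical sequences of probability slightly above $1-\epsilon$.
\end{remark}

Next we fix the null law of $X$. A \emph{problem for $X$} consists of a finite alphabet $\mathcal Y$, a stationary ergodic $P$ with this $X$-marginal, and a positive Markov $Q$.

\begin{theorem}\label{thm:bits}
Let $X$ be stationary ergodic.
\begin{itemize}
\item[(a)] The equality $\Theta=\tJ$ holds in every problem for $X$ if and only if $X$ is Bernoulli.
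\item[(b)] There is a $K$ such that $\Theta=\tf_K$ in every problem for $X$ if and only if $X$ is isomorphic to the product of an i.i.d.\ process and a finite cycle.
\end{itemize}
\end{theorem}

By \cite{ASS}, the sources in (b) are exactly those isomorphic to an irreducible finite Markov chain. Part (a) also shows that factors of small positive entropy are needed in \eqref{eq:Theta}. Kalikow's random walk in random scenery \cite{Kalikow} has a trivial Pinsker factor and is not Bernoulli. Hence $\Theta>\theta(\Pi)$ in some problem for this source.

\begin{theorem}\label{thm:order}
Let $X$ be stationary ergodic and let $W\ge2$ be fixed.
\begin{itemize}
\item[(a)] If $X$ is isomorphic to the product of an i.i.d.\ process and a system with discrete spectrum, then in every problem for $X$,
\[
\lim_{n\to\infty}\liminf_{k\to\infty}\Ex(n,k,W)=\lim_{n\to\infty}\limsup_{k\to\infty}\Ex(n,k,W)=\frac{\Theta}{1-\epsilon}.
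\]
\item[(b)] If the Pinsker factor of $X$ does not have discrete spectrum, then in some problem for $X$, which does not depend on $W$ or $\epsilon$,
\[
\limsup_{n\to\infty}\limsup_{k\to\infty}\Ex(n,k,W)\le\frac{\Theta-1}{1-\epsilon}.
\]
\end{itemize}
\end{theorem}

For the last result, fix $s\in(0,1)$. Let $G$ be a centered stationary Gaussian process of unit variance. Assume that its spectral measure $\nu$ has the following two properties for some constant $C$ and all $u\in(0,1]$. Every arc of length $u$ has measure at most $Cu^s$, and the support of $\nu$ is covered by at most $Cu^{-s}$ such arcs. The natural measure on a symmetric Cantor set of dimension $s$ is an example.

\begin{theorem}\label{thm:gauss}
Let $X_i=\sgn G_i$ with $G$ as above. In every problem for $X$, along any sequence of triples $(n,k,W)$ with $n\to\infty$,
\[
(1-\epsilon)\,\Ex(n,k,W)\to
\begin{cases}
\tJ &\text{if } n\log W/(nk)^s\to0,\\
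d(P) &\text{if } n\log W/(nk)^s\to\infty.
\end{cases}
\]
\end{theorem}

For example, let $Y=X$ under $P$. Let $Q$ be i.i.d.\ with uniform marginals and $Q(X_0=Y_0)=p\in(0,\frac12)$. The proof shows that $h(X)=0$, so every joining has zero entropy and the minimizing joining is $Y=-X$. Thus
\[
\tJ=\log\frac2{1-p},\qquad d(P)=\log\frac2p .
\]
With one-bit messages, the exponent jumps at $n\asymp k^{s/(1-s)}$. The power $s/(1-s)$ takes every positive value, and the ratio of the two exponents is unbounded as $p\to0$.

\subsection{Proof of Theorem~\ref{thm:main}}

We first state four lemmas, which are proved in Section~\ref{sec:lemmas}. A \emph{rectangle} is a set $C\times F\subseteq\mathcal X^N\times\mathcal Y^N$. For $A\subseteq\mathcal X^N\times\mathcal Y^N$, put
\[
[A]_\delta=\{(x,y):\ (x',y)\in A\text{ for some }x'\text{ with }\rho(x,x')\le\delta\}.
\]
Statements about sets $A_N$ hold along any sequence of lengths $N\to\infty$. Given $\eta\in(0,\frac12)$, we use throughout the notation
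\[
\tau=\Big\lceil\frac{(1+\eta)n}{1-\epsilon}\Big\rceil,\quad
n_1=\Big\lfloor\frac{(1-\eta)n}{1-\epsilon}\Big\rfloor,\quad
c_\eta=\frac{\eta(1-\epsilon)}4,\quad \eta'=\epsilon c_\eta .
\]

\begin{lemma}\label{lem:red}
(a) For every admissible test there is a union $A$ of at most $W^\tau$ rectangles of length $\tau k$ with $P(A)\ge c_\eta$ and $Q(A)\le2\beta/c_\eta$.

(b) Let $n\ge4/\eta$. A fixed-length test of length $n_1k$ with at most $W^{\eta'n}$ messages and type-I error at most $\eta'$ yields an admissible test with no larger type-II error.
\end{lemma}

\begin{lemma}\label{lem:d}
(a) The minimum defining $\theta(Z)$ is attained by an ergodic law.

(b) There is a continuous function $\omega$ on $[0,\frac12]$, depending only on $Q$, with $\omega(0)=0$ and the following property. If $\lambda$ is ergodic and $\liminf\lambda([A_N]_\delta)>0$, then $Q(A_N)\ge e^{-N(d(\lambda)+\omega(\delta)+o(1))}$.

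(c) For every real function $g$ of finitely many coordinates of $U$, there are a positive Markov $Q$ and a constant $\kappa$ such that $d(\lambda)=\kappa+\E_\lambda[g]-h_\lambda(U)$ for all stationary $\lambda$.
\end{lemma}

\begin{lemma}\label{lem:conv}
Let $Z$ split and let $\delta>0$. There is an $R>0$ such that, if $A_N$ is a union of at most $e^{RN}$ rectangles, then
\begin{equation}\label{eq:transfer}
\lambda([A_N]_\delta)\ge P(A_N)-o(1)\qquad\text{for all }\lambda\in\mathcal J(Z).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:ach}
Let $Z$ be any factor, with alphabet $\mathcal Z$, and let $\theta'<\theta(Z)$. There is a $\delta>0$ with the following property. For any nonempty lists $\mathcal L_N\subseteq\mathcal Z^N$, there are fixed-length tests with $|\mathcal L_N|+1$ messages such that, for large $N$,
\[
\alpha\le P\big(\rho(Z^N,\mathcal L_N)>\delta\big)+o(1),\qquad \beta\le e^{-N\theta'}.
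\]
\end{lemma}

\emph{Converse.} Fix $\gamma>0$. Choose a splitting $Z$ with $\theta(Z)<\Theta+\gamma/3$ and a $\delta>0$ with $\omega(\delta)<\gamma/3$. Take $R$ from Lemma~\ref{lem:conv}. Apply that lemma and Lemma~\ref{lem:d}(b) to an ergodic minimizer in $\mathcal J(Z)$. We find that unions $A_N$ of at most $e^{RN}$ rectangles satisfy
\begin{equation}\label{eq:star}
\liminf P(A_N)>0\quad\Longrightarrow\quad Q(A_N)\ge e^{-N(\Theta+\gamma)}\ \text{ for large }N.
\end{equation}
Once $\log W_k\le Rk$, this applies to the sets of Lemma~\ref{lem:red}(a), with $N=\tau k$. Hence
\[
\limsup_{n\to\infty}\Ex(n,k,W_k)\le\frac{(1+\eta)(\Theta+\gamma)}{1-\epsilon}.
\]
Let $k\to\infty$ and then $\eta,\gamma\to0$. We note that \eqref{eq:star} also gives $\tf_K\le\Theta$ for all $K$.

\emph{Achievability.} Fix $k$ and $\eta$. Let $Z$ be a factor and $h'$ a number with
\[
h(Z)<h'<\frac{\eta'(1-\epsilon)\log2}{k}.
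\]
By the Shannon--McMillan theorem, there are lists of size at most $e^{Nh'}$ that contain $Z^N$ with probability tending to one. For $N=n_1k$ and large $n$ we have $e^{Nh'}+1\le2^{\eta'n}$. Lemmas~\ref{lem:ach} and \ref{lem:red}(b) give
\begin{equation}\label{eq:ach}
\liminf_{n\to\infty}\Ex(n,k,W_k)\ge\frac{(1-\eta)\theta(Z)}{1-\epsilon}.
\end{equation}
By (E2) we may choose $Z$ to split, and then $\theta(Z)\ge\Theta$. Letting $\eta\to0$ proves the limit formula. A zero-entropy $Z$ is allowed in \eqref{eq:ach} for all $k$ and $\eta$, so the converse gives $\theta(Z)\le\Theta$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:bits}}

The next lemma, also proved in Section~\ref{sec:lemmas}, says that a bounded message cannot rule out many relative time shifts at once.

\begin{lemma}\label{lem:shift}
Let $Y$ be a zero-entropy factor of $X$, and let $P$ be the law of $(X,Y)$. Let $\gamma>0$, and let $I\subseteq\mathbb Z$ have at least two elements and satisfy $P(Y_i\ne Y_j)\ge\gamma$ for all distinct $i,j\in I$. Then there is a positive Markov $Q$ such that $\tJ\le\Theta-1$ and the following holds. For any $K$ and $c>0$ with $|I|\ge2K/c$, unions $A_N$ of at most $K$ rectangles with $P(A_N)\ge c$ satisfy $Q(A_N)\ge e^{-N(\Theta-1+o(1))}$.
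\end{lemma}

\emph{Sufficiency.} If $X$ is Bernoulli, the constant factor splits, and Theorem~\ref{thm:main} gives $\Theta=\tJ$. If $X$ is isomorphic to an i.i.d.\ process times a $p$-cycle, the phase process $\Phi$ of the cycle splits. It has only $p$ trajectories, so Lemma~\ref{lem:ach} gives $\tf_{p+1}\ge\theta(\Phi)\ge\Theta$.

\emph{Necessity in (b).} Suppose that $\Theta=\tf_K$ in every problem for $X$.

\emph{Step 1: the Pinsker factor is a finite cycle.} Otherwise it is nonatomic, by ergodicity. Choose an event $D$ in its $\sigma$-field with $0<P(D)<1/(4K)$, and put $Y_i=\mathbf 1_D(\sigma^iX)$. If $Y_0=Y_j$ almost surely for some $0<j<4K$, then the union of $j$ consecutive translates of $D$ is invariant and has probability in $(0,1)$. This contradicts ergodicity. So Lemma~\ref{lem:shift} applies with $I=\{1,\dots,4K\}$ and $c=\frac12$. It gives $\tf_K\le\Theta-1$, a contradiction.

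Let $p$ be the length of the cycle, $\Phi_0\in\mathbb Z_p$ its phase, and $\mu_j$ the law of $X$ given $\Phi_0=j$.

\emph{Step 2: testing independence against near equality.} The maps $\sigma$ and $\sigma^p$ have the same Pinsker $\sigma$-field. Thus $(\mu_j,\sigma^p)$ has a trivial Pinsker factor and is weakly mixing. With $\mathcal Y=\mathcal X$, the law
\[
P=\frac1p\sum_{j\in\mathbb Z_p}\mu_j\times\mu_j
\]
is therefore stationary and ergodic. Fix $\delta>0$ and put $L=(1+2\log|\mathcal X|)/\delta$. Let $Q$ be i.i.d.\ with $Q(x,y)=e^{-\kappa-L\mathbf 1\{x\ne y\}}$, where $\kappa$ normalizes. Then
\begin{equation}\label{eq:dL}
d(\lambda)=\kappa+L\,\lambda(X_0\ne Y_0)-h_\lambda(U).
\end{equation}

The acceptance region of a test with $K$ messages contains a rectangle $C\times F$ with $\mu_0(C)\ge1/K$ and $\alpha\ge\frac1p\mu_0(C)(1-\mu_0(F))$. Hence $\mu_0(C\cap F)\ge1/K-pK\alpha$. As $\alpha\to0$, the acceptance region keeps probability bounded away from zero under the ergodic law of $(X,X)$. Lemma~\ref{lem:d}(b) and \eqref{eq:dL} give $\tf_K\le\kappa$, and so $\Theta\le\kappa$.

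It follows that there are a splitting $Z$ and a $\lambda\in\mathcal J(Z)$ with $d(\lambda)\le\kappa+1$. Since $h_\lambda(U)\le2\log|\mathcal X|$, \eqref{eq:dL} yields
\begin{equation}\label{eq:close}
\lambda(X_0\ne Y_0)\le\delta .
\end{equation}

\emph{Step 3: long blocks are almost independent.} Let $B$ be the i.i.d.\ complement of $Z$. Since $B$ is mixing and independent of $Z$, every eigenfunction of $(Z,B)$ depends on $Z$ alone. So $\Phi_0$ is a function of $Z$. Under $P$, the law of $Y$ given $Z$ is then $\mu_{\Phi_0}$. The same is true under $\lambda$, because $\lambda_{YZ}=P_{YZ}$.

Choose a finite code $\tilde X_i=\varphi(Z_{i-w}^{i+w},B_{i-w}^{i+w})$ with $P(\tilde X_0\ne X_0)\le\delta$. The processes $B$ and $\tilde X$ are functions of $(X,Z)$, which has the same law under $\lambda$ and $P$. By \eqref{eq:close},
\[
\E_\lambda\big[\rho(\tilde X^N,Y^N)\,\big|\,\Phi_0=0\big]\le2p\delta .
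\]
For each $N$ there is thus a value $z$ for which the law $\pi$ of $\tilde X^N$ given $Z=z$ satisfies $\bar\rho(\pi,\mu_0^N)\le2p\delta$.

Take $N=j\ell$, where $\ell>2w$ is a multiple of $p$. Let $\pi_1,\dots,\pi_j$ be the marginals of $\pi$ on consecutive blocks of length $\ell$. Deleting the last $2w$ letters of each block makes the blocks independent under $\pi$, so $\bar\rho(\pi,\bigotimes_i\pi_i)\le2w/\ell$. Each block of $\mu_0^N$ has law $\mu_0^\ell$, so
\[
\bar\rho\Big(\bigotimes_i\pi_i,(\mu_0^\ell)^{\otimes j}\Big)\le\frac1j\sum_i\bar\rho(\pi_i,\mu_0^\ell)\le\bar\rho(\pi,\mu_0^N).
\]
The triangle inequality gives
\[
\bar\rho\big(\mu_0^{j\ell},(\mu_0^\ell)^{\otimes j}\big)\le4p\delta+\frac{2w}{\ell}\qquad\text{for all }j.
\]
Here $\delta$ is arbitrary and $w$ does not depend on $j$ or $\ell$. Regarding $p$-blocks as letters multiplies distances by at most $p$. By (E3), $(\mu_0,\sigma^p)$ is Bernoulli.

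Thus $X$ is a tower of constant height $p$ over a Bernoulli shift of entropy $p\,h(X)$. So is the product of a $p$-cycle with an i.i.d.\ process of entropy $h(X)$. The two are isomorphic by (E1).

\emph{Necessity in (a).} Lemma~\ref{lem:ach} with constant $Z$ gives $\tf_2\ge\tJ$. If $\Theta=\tJ$ in every problem, then the condition in (b) holds with $K=2$, so $X$ is isomorphic to an i.i.d.\ process times a $p$-cycle. If $p>1$, Lemma~\ref{lem:shift} with $Y=\Phi$ and $I=\{0,1\}$ gives a problem with $\tJ\le\Theta-1$. Hence $p=1$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:order}}

(a) For fixed $n$, the number $W^\tau$ of rectangles in Lemma~\ref{lem:red}(a) does not depend on $k$. By \eqref{eq:star}, $\limsup_k\Ex(n,k,W)\le\tau\Theta/n$. Letting $n\to\infty$ and $\eta\to0$ gives the upper bound.

For the lower bound we use the bounded Hamming covering numbers of rotations \cite{Ferenczi}, and we include the short argument. Let $Z$ generate the discrete-spectrum component. It splits, so $\theta(Z)\ge\Theta$. Fix $\theta'<\Theta$ and take $\delta$ from Lemma~\ref{lem:ach}. By total boundedness, there are a finite set $S\subset\mathbb Z$ and a map $v:\mathbb Z\to S$ with $P(Z_i\ne Z_{v(i)})\le\delta\eta'/2$ for all $i$. Put
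\[
\mathcal L_N=\{(z_{v(1)},\dots,z_{v(N)}):z\in\mathcal Z^S\}.
\]
Markov's inequality gives $P(\rho(Z^N,\mathcal L_N)>\delta)\le\eta'/2$. The size of $\mathcal L_N$ is bounded independently of $N$, so $|\mathcal L_N|+1\le W^{\eta'n}$ for all $N$ once $n$ is large. Lemmas~\ref{lem:ach} and \ref{lem:red}(b) then give $\liminf_k\Ex(n,k,W)\ge n_1\theta'/n$. Let $n\to\infty$, $\eta\to0$ and $\theta'\to\Theta$.

(b) Some event $D$ in the Pinsker $\sigma$-field has an orbit that is not totally bounded. Thus $Y_i=\mathbf 1_D(\sigma^iX)$ satisfies the hypothesis of Lemma~\ref{lem:shift} for some $\gamma>0$ and an infinite set $I$. The resulting $Q$ works for all $K$ and $c$. By Lemma~\ref{lem:red}(a), $\limsup_k\Ex(n,k,W)\le\tau(\Theta-1)/n$. Let $n\to\infty$ and $\eta\to0$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:gauss}}

Along any sequence with $n\to\infty$, the limit points of $(1-\epsilon)\Ex(n,k,W)$ lie in $[\tJ,d(P)]$. The lower bound follows from Lemma~\ref{lem:red}(b) and Lemma~\ref{lem:ach} with constant $Z$. The upper bound follows from Lemma~\ref{lem:red}(a) and Lemma~\ref{lem:d}(b) with $\lambda=P$.

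Write $\|v\|^2=\frac1N\sum_{t=1}^Nv_t^2$ and set $\sgn0=1$. Given $\delta>0$, choose $b>0$ with $\Pr(|G_0|\le b)<\delta/2$, and put $a=b\sqrt{\delta/8}$. For every $v\in\mathbb R^N$,
\[
\rho(X^N,\sgn v)\le\frac1N\#\{t\le N:|G_t|\le b\}+\frac{\|G^N-v\|^2}{b^2}.
\]
The process $G$ is ergodic because $\nu$ has no atoms. Hence, with probability $1-o(1)$,
\begin{equation}\label{eq:sign}
\|G^N-v\|\le2a\ \Longrightarrow\ \rho(X^N,\sgn v)\le\delta\qquad\text{for all }v.
\end{equation}

\emph{Above the threshold.} Write $G_t=\int e^{\mathrm it\phi}\,\xi(d\phi)$, where $\xi$ is the random spectral measure. Choose $u\in(0,1]$ with $u^2\le a^2\eta'/4$. Cover the support of $\nu$ by $J=O(N^s)$ disjoint arcs $I_j$ of length at most $u/N$, and pick $\phi_j\in I_j$. Put
\[
G'_t=\operatorname{Re}\sum_{j=1}^Je^{\mathrm it\phi_j}\xi(I_j),\qquad1\le t\le N.
\]
Since $|e^{\mathrm it\phi}-e^{\mathrm it\phi_j}|\le u$ on $I_j$, we have $\E\|G^N-G'\|^2\le u^2$ and $\E\|G'\|^2\le4$. So with probability at least $1-\eta'/2$, both $\|G^N-G'\|\le a$ and $\|G'\|\le4/\sqrt{\eta'}$.

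The vector $G'$ lies in a fixed subspace of dimension at most $2J$. The ball of radius $4/\sqrt{\eta'}$ in that subspace has an $a$-net with $e^{O(N^s)}$ points. By \eqref{eq:sign}, their sign vectors form a list with
\[
|\mathcal L_N|\le e^{O(N^s)},\qquad P\big(\rho(X^N,\mathcal L_N)>\delta\big)\le\eta'/2+o(1).
\]
Since $\delta$ and $\eta'$ can be arbitrarily small, this shows that $h(X)=0$.

Apply Lemma~\ref{lem:ach} with $Z=X$, for which $\theta(Z)=d(P)$, and with $N=n_1k$. If $n\log W/(nk)^s\to\infty$, then eventually $|\mathcal L_N|+1\le W^{\eta'n}$. Lemma~\ref{lem:red}(b) and $\eta\to0$ give the second case of the theorem.

\emph{Below the threshold.} We first bound the covariance matrix of $G^N$ by Gallagher's argument for the large sieve \cite{Gallagher}. Let $f(\phi)=\sum_{t=1}^Nv_te^{\mathrm it\phi}$ with $\sum_tv_t^2=1$. Divide the circle into $N$ equal arcs. On each arc $I$,
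\[
\sup_I|f|^2\le\frac N{2\pi}\int_I|f|^2\,d\phi+2\int_I|ff'|\,d\phi .
\]
By Parseval's identity and the Cauchy--Schwarz inequality, these suprema sum to at most $(1+4\pi)N$. Each arc has $\nu$-measure $O(N^{-s})$. Hence $\operatorname{Var}(\sum_tv_tG_t)=\int|f|^2d\nu=O(N^{1-s})$, uniformly in $v$.

Let $A_N=\bigcup_mC_m\times F_m$ be a union of $e^{o(N^s)}$ nonempty rectangles, and put
\[
D_m=\inf\{\|G^N-v\|:\sgn v\in C_m\}.
\]
By the covariance bound, $D_m$ is an $O(N^{-s/2})$-Lipschitz function of a standard Gaussian vector. Gaussian concentration \cite{BLM} and a union bound show that, with probability $1-o(1)$, we have $|D_m-\E D_m|\le a/2$ for all $m$.

Call $m$ \emph{near} if $\E D_m\le a/2$. Using \eqref{eq:sign}, the following two statements about $X^N$ hold for all $m$ with probability $1-o(1)$. If $X^N\in C_m$, then $m$ is near. If $m$ is near, then $\rho(X^N,C_m)\le\delta$. Every joining $\lambda$ of $P_X$ and $P_Y$ therefore satisfies
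\[
\lambda([A_N]_\delta)\ge P_Y\Big(\bigcup_{m\text{ near}}F_m\Big)-o(1)\ge P(A_N)-o(1).
\]
If $n\log W/(nk)^s\to0$, this applies to the sets of Lemma~\ref{lem:red}(a). Lemma~\ref{lem:d}(a) and (b) give $\limsup\,(1-\epsilon)\Ex(n,k,W)\le(1+\eta)(\tJ+\omega(\delta))$. Let $\eta,\delta\to0$. \hfill$\blacksquare$

\section{Proofs of the Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:red}}

(a) For each value of the seed, let $A$ be the event that the center declares $0$ by round $\tau$. It consists of at most one rectangle for each value of $M^\tau$. By Markov's inequality, the mean of $P(A)$ over the seed is at least $1-\epsilon-n/\tau\ge2c_\eta$. So the seeds with $P(A)\ge c_\eta$ have probability at least $c_\eta$. The seeds with $Q(A)>2\beta/c_\eta$ have probability at most $c_\eta/2$. Some seed therefore meets both requirements.

(b) With probability $\epsilon-\eta'$, the center declares $1$ in the first round. Otherwise it runs the fixed-length test on the first $n_1k$ samples, receiving its message in the next $\lceil\eta'n\rceil$ rounds. The type-I error is at most $\epsilon$, and the type-II error does not increase. Under either hypothesis,
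\[
\E[T]\le2+(1-\epsilon+\eta')n_1+\eta'n\le2+(1-\eta/2)n\le n.
\]

\subsection{Proof of Lemma~\ref{lem:d}}

(a) The set $\mathcal J(Z)$ is nonempty, convex and weakly compact. Since $P_{XZ}$ and $P_{YZ}$ are ergodic, it is a face of the set of all stationary laws. The function $d$ is affine and lower semicontinuous, so its minimizers form a nonempty compact face. An extreme point of this face is ergodic.

(b) By the Shannon--McMillan and ergodic theorems, $\frac1N\log\frac{\lambda(U^N)}{Q(U^N)}\to d(\lambda)$ in $\lambda$-probability. Hence $Q([A_N]_\delta)\ge e^{-N(d(\lambda)+o(1))}$. By positivity, changing one letter changes the $Q$-probability of a word by at most a constant factor $C\geq1$. A Hamming ball of radius $\delta$ has at most $e^{NH_{\mathrm b}(\delta)}|\mathcal X|^{\delta N}$ points, where $H_{\mathrm b}$ is the binary entropy. Thus $Q([A_N]_\delta)\le e^{N\omega(\delta)}Q(A_N)$ with $\omega(\delta)=H_{\mathrm b}(\delta)+\delta\log(C|\mathcal X|)$.

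(c) By stationarity we may assume that $g$ depends on $U_{-r}^0$, with $r\ge1$. Give the transition from $u_{-r}^{-1}$ to $u_{-r+1}^0$ the weight $e^{-g(u_{-r}^0)}$. The resulting matrix is irreducible. Let $e^\kappa$ be its Perron eigenvalue and $v>0$ a right eigenvector. Set
\[
q(u_0|u_{-r}^{-1})=e^{-\kappa-g(u_{-r}^0)}\,\frac{v(u_{-r+1}^0)}{v(u_{-r}^{-1})}.
\]
The two terms involving $v$ cancel in $\E_\lambda[\log q]$.

\subsection{Proof of Lemma~\ref{lem:conv}}

We show that the distances from $X^N$ to all the rectangles are nearly determined by $Z$. Let $B$ be the i.i.d.\ complement of $Z$. Choose $\tilde X_i=\varphi(Z_{i-w}^{i+w},B_{i-w}^{i+w})$ with $P(\tilde X_0\ne X_0)<\delta/4$. By the ergodic theorem, $\rho(X^N,\tilde X^N)\le\delta/4$ with probability $1-o(1)$.

Write $A_N=\bigcup_mC_m\times F_m$ with each $C_m$ nonempty. Conditioning on the whole process $Z$, define
\[
a_m(Z)=\E_P\big[\rho(\tilde X^N,C_m)\,\big|\,Z\big].
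\]
Given $Z$, the distance $\rho(\tilde X^N,C_m)$ is a function of $N+2w$ independent letters of $B$. Each letter changes it by at most $(2w+1)/N$. For $N\ge2w$, McDiarmid's inequality \cite{BLM} gives
\[
P\big(|\rho(\tilde X^N,C_m)-a_m(Z)|>\delta/4\big)\le2e^{-2RN},\qquad R=\frac{\delta^2}{32(2w+1)^2}.
\]
There are at most $e^{RN}$ values of $m$, so the event
\[
\mathcal G=\big\{|\rho(X^N,C_m)-a_m(Z)|\le\delta/2\ \text{ for all }m\big\}
\]
has $P$-probability $1-o(1)$. It depends only on $(X,Z)$, so $\lambda(\mathcal G)=P(\mathcal G)$. The event
\[
\mathcal F=\big\{a_m(Z)\le\delta/2\text{ and }Y^N\in F_m\ \text{ for some }m\big\}
\]
depends only on $(Y,Z)$, so $\lambda(\mathcal F)=P(\mathcal F)$. On $\mathcal G$, the event $U^N\in A_N$ implies $\mathcal F$, and $\mathcal F$ implies $U^N\in[A_N]_\delta$. This proves \eqref{eq:transfer}.

\subsection{Proof of Lemma~\ref{lem:ach}}

The test is a process version of Han's quantization scheme \cite{Han}. Fix $\theta''\in(\theta',\theta(Z))$. For $\ell>r$, define
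\[
d_\ell(\lambda)=-H_\lambda(U_\ell|U^{\ell-1})-\E_\lambda[\log q(U_0|U_{-r}^{-1})].
\]
These functions are continuous and increase to $d$. Let $\mathcal J_\ell$ be the set of stationary laws whose $\ell$-block $(X,Z)$- and $(Y,Z)$-marginals are within $1/\ell$ of those of $P$ in total variation. The compact sets $\mathcal J_\ell\cap\{d_\ell\le\theta''\}$ decrease to $\mathcal J(Z)\cap\{d\le\theta''\}$, which is empty. Hence we can fix $\ell$ such that $d_\ell>\theta''$ on $\mathcal J_\ell$. Put $\delta=1/(6\ell^2)$.

The \emph{type} of a word is the distribution of $\ell$-blocks in its periodic extension. Call $(x,z)$ or $(y,z)$ \emph{typical} if its type is within $1/\ell$ of the corresponding marginal of $P$.

The sensor forms an estimate $\hat Z^N$ with a fixed finite-window code whose letter error probability is less than $\delta$, filling the ends arbitrarily. It finds a word $z\in\mathcal L_N$ nearest to $\hat Z^N$. It sends the index of $z$ if $(X^N,z)$ is typical, and a rejection symbol otherwise. The center declares $0$ if it receives an index and $(Y^N,z)$ is typical.

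\emph{Type-I error.} With probability $1-o(1)$, we have $\rho(\hat Z^N,Z^N)\le\delta$, and the types of $(X^N,Z^N)$ and $(Y^N,Z^N)$ are within $1/(2\ell)$ of the marginals of $P$. If also $\rho(Z^N,\mathcal L_N)\le\delta$, then $\rho(z,Z^N)\le3\delta$. Replacing $Z^N$ by $z$ changes each type by at most $3\delta\ell=1/(2\ell)$, so the center declares $0$.

\emph{Type-II error.} If $u=(x,y)$ is accepted, the periodic extension of $(x,y,z)$ with a uniformly random shift has its law in $\mathcal J_\ell$. So the type $\pi$ of $u$ satisfies $d_\ell(\pi)>\theta''$.

Consider the Markov chain with a uniform initial block and transitions $\pi(u_\ell|u^{\ell-1})$. It gives every word of type $\pi$ probability at least $|\mathcal U|^{-\ell}e^{-NH_\pi(U_\ell|U^{\ell-1})}$. There are thus at most $|\mathcal U|^{\ell}e^{NH_\pi(U_\ell|U^{\ell-1})}$ such words. Each has $Q$-probability at most $(\min q)^{-r}e^{N\E_\pi[\log q]}$. The number of types is polynomial in $N$, so $\beta\le N^{O(1)}e^{-N\theta''}\le e^{-N\theta'}$ for large $N$.

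\subsection{Proof of Lemma~\ref{lem:shift}}

Choose a function $\psi$ of finitely many coordinates of $X$ with $P(\psi\ne Y_0)\le\gamma/3$. Take $Q$ from Lemma~\ref{lem:d}(c) with $g=-\frac3\gamma\mathbf 1\{\psi\ne Y_0\}$. For the factor $Z=Y$, the constraints defining $\mathcal J(Z)$ force $\lambda_{XY}=P$. Since $h(Y)=0$, Theorem~\ref{thm:main} gives $\Theta\ge d(P)$.

For distinct $i,j\in I$, let $\lambda_{ij}$ be the law of $(X_{t+i},Y_{t+j})_{t\in\mathbb Z}$ under $P$. It is an ergodic joining of $P_X$ and $P_Y$, and like $P$ it has entropy rate $h(X)$. Also $\lambda_{ij}(\psi\ne Y_0)\ge2\gamma/3$. Therefore
\begin{equation}\label{eq:gap}
d(\lambda_{ij})\le d(P)-1\le\Theta-1,
\end{equation}
which gives $\tJ\le\Theta-1$.

Now fix a set $I_0\subseteq I$ of size $\ell=\lceil2K/c\rceil$. Some rectangle $C\times F\subseteq A_N$ has $P(C\times F)\ge c/K$. The probabilities of the events $\{U_{i+1}^{i+N}\in C\times F\}$, $i\in I_0$, sum to at least $2$. By Bonferroni's inequality, two of these events, with indices $i\ne j$, intersect with probability at least $\ell^{-2}$. Hence
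\[
\lambda_{ij}(A_N)\ge P\big(X_{i+1}^{i+N}\in C,\ Y_{j+1}^{j+N}\in F\big)\ge\ell^{-2}.
\]
Only finitely many pairs $(i,j)$ occur as $N$ varies. Lemma~\ref{lem:d}(b) with $\delta=0$ and \eqref{eq:gap} complete the proof.

\section{Conclusion}

For an ergodic null and a positive Markov alternative, the zero-rate sequential exponent is $\Theta/(1-\epsilon)$. In general this is a formula over processes and not a single-letter one. It reduces to the joining formula in every problem exactly when the sensor's source is Bernoulli. A fixed number of bits attains $\Theta$ in every problem exactly when the source is isomorphic to an irreducible finite Markov chain. With messages of fixed size, reversing the limits in $n$ and $k$ can lower the exponent by an arbitrarily large factor.

We have not determined the exponent in the reversed order for a general source. Theorem~\ref{thm:order} also leaves open whether the limits commute when the Pinsker factor has discrete spectrum but does not split, as for Kalikow's process.

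\end{document}
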